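# A Fourth-Root Law for the Communication Complexity of Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a well-connected network of $n$ agents, a least-squares problem in $p$ variables can be solved by sending about one $p$-vector per agent. This paper shows that no protocol can do the same for general convex problems.

We determine the cost of Chebyshev regression, which replaces the sum of squared residuals by the largest residual. Solving it within a factor of two takes $np^{5/4}$ bits up to logarithmic factors, that is, $p^{1/4}$ vectors per agent. This holds for $n\ge p$ on every graph of diameter at most $n/p^{3/4}$. A token algorithm attains the upper bound. The lower bound allows arbitrary messages, shared randomness and unlimited local computation. It also applies to linear programming and to smooth convex consensus problems.

## I. Introduction

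Let $n$ agents be the vertices of a connected undirected graph of diameter $D$. They cooperate to solve
$$\operatorname*{minimize}_{x\in\mathbb R^p}\quad r(x)+\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where only agent $i$ knows $f_i$. Mao et al. [1] judge a method for (1) by its total communication over all edges. For well-conditioned least squares on a well-connected graph, their Walkman algorithm sends $\tilde O(n)$ vectors per digit of accuracy. We ask whether any protocol can be this economical for all convex problems.

Our test problem keeps the data of least squares and changes the loss. Agent $i$ holds $(A_i,b_i)$, whose entries are multiples of $\epsilon=2^{-L}$ in $[-1,1]$. There are $m$ rows in total. Put $F(x)=\max_i\|A_ix-b_i\|_\infty$. The task is to find $\hat x$ with
$$F(\hat x)\le 2F^\star+\epsilon,\qquad F^\star:=\min_{\|x\|_\infty\le1}F(x).\tag{2}$$
The notation $\tilde O$ hides powers of $\ln(mnpL)$, and $c,C$ denote absolute constants.

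### A. The literature

Token methods were developed further in [2], [3]. Lower bounds such as [3]–[5] restrict a method to oracle calls or to the span of its gradients. They do not cover agents that inspect their data and compress their messages.

Unrestricted protocols were first studied by Tsitsiklis and Luo [6]; see [7], [8] for many agents. The closest work is by Ghadiri et al. [9]. On a star network with polynomial conditioning and accuracy, they solve least squares with $\tilde O(np+p^2)$ bits, which is optimal. They solve linear programs with $\tilde O(np^{3/2}+p^2)$ bits. Their lower bound for linear feasibility is $\Omega(npL)$, under a restriction on rounds. To our knowledge, no bound polynomially larger than $np+p^2$ was known on the star for linear programming or for sums of convex functions.

Accelerated methods for Chebyshev regression take $\tilde O(p^{1/3})$ iterations [10]. At one vector per agent and iteration, they would send $np^{4/3}$ bits.

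### B. Contribution

Theorem 1 solves (2) with $\tilde O((np^{5/4}+Dp^2)L)$ bits. Theorem 2 shows that every protocol needs $\Omega(np^{5/4}/\ln^{5/4}n)$ bits, even when $m=n^{O(1)}$ and $L=O(\ln p)$.

| Problem | Lower bound | Upper bound |
|---|---|---|
| Least squares | $np$ [8], [9] | $np$ [9] |
| Chebyshev regression (2) | $np^{5/4}$ (**this paper**) | $np^{5/4}$ (**this paper**) |
| Linear programming | $np^{5/4}$ (**this paper**) | $np^{3/2}$ [9] |

*Table I. Bits sent on the complete graph for $n\ge p$ and polynomial conditioning and accuracy. Logarithmic factors are omitted.*

### C. Discussion

**Assumption 1.** Agents exchange self-delimiting bit strings asynchronously. An agent's actions are arbitrary functions of its data, shared random bits and the messages it has received. One designated agent outputs the answer, which is correct with probability at least $2/3$. The cost is the worst-case total number of bits sent.

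The exponent balances two expenses. If every agent receives $\rho$ random vectors in advance, the agents can cheaply test points within distance $\sqrt\rho$ of a known point. With momentum, $K$ broadcasts then cover distance $K^{3/2}\sqrt\rho$. After preconditioning, the solution lies at distance $\sqrt p$, so the best choice is $K=\rho=p^{1/4}$.

The lower bound hides a chain of constraints, similar to the one in [5], at random agents. It borrows pointer chasing [11], averaging over agents [12], and the hardness of high-precision inner products [9]. The difficulty is that one vector can test many links of the chain at once, so the costs of separate tests need not add up. Lemma 4, our main tool, shows that a test is expensive if its direction was unknown in advance.

The upper bound is for constant-factor accuracy. For high-accuracy linear programming, the gap between the exponents $5/4$ and $3/2$ remains open.

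Section II derives the algorithm and Section III analyzes it. Section IV proves the lower bound, and Section V compares the bounds.

## II. Derivation of the Algorithm

Fix a breadth-first tree rooted at the designated agent. A token touring the tree can broadcast a value, or collect a sum or maximum, in $O(n)$ hops. Once the subtree totals of integer row weights are known, it can fetch a row with probability proportional to its weight in $2D$ hops.

Each agent appends the negatives of its rows. Thus $F(x)=\max_{l\le 2m}\varrho_l(x)$ with $\varrho_l(x)=\langle a_l,x\rangle-b_l$. Let $x^\star$ attain $F^\star$, and put $\theta^\star=\max\{F^\star,\epsilon\}$.

**Preconditioning.** We use uniform sampling as in [13], [14]. Start with $H=\epsilon^2I$ and all rows active. In each round, the root fetches $4p$ independent uniform active rows and adds their outer products to $H$. It then broadcasts $O(\ln m)$ random vectors from which the agents estimate every $\|a_l\|_{H^{-1}}^2$ within a factor of two. A row becomes inactive if its estimate is at most $2$.

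When no row is active, let $I$ be the multiset of fetched rows and put
$$s=4(p+|I|),\qquad x_{\rm ls}=\arg\min_x\ \epsilon^2\|x\|^2+\sum_{l\in I}\varrho_l(x)^2 .$$

**Lemma 1.** *With probability $0.99$ there are $O(\ln m)$ rounds, $\|a_l\|_{H^{-1}}\le2$ for all $l$, and $\|x_{\rm ls}-x^\star\|_H\le\sqrt s\,\theta^\star/2$.*

*Proof.* The estimates are accurate by the Johnson–Lindenstrauss lemma. Consider $4p+1$ independent active rows. Their leverage scores in the updated matrix sum to at most $p$. A row whose squared norm exceeds $1$ when it is left out of the update has leverage above $1/2$. By exchangeability, at most half of the active rows survive a round in expectation. Finally, $\|x_{\rm ls}-x^\star\|_H^2$ is at most the least-squares objective at $x^\star$. ∎

Hence $F(x_{\rm ls})\le F^\star+\sqrt s\,\theta^\star$. Either $x_{\rm ls}$ already satisfies (2), or one of $O(\ln s)$ numbers $\theta=2^{-j}F(x_{\rm ls})$ lies in $[\theta^\star,2\theta^\star]$. We try all of them and keep the best point found.

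For the correct $\theta$, substitute $x_{\rm ls}+\frac\theta2H^{-1/2}x$ for $x$ and divide the residuals by $\theta$. Then
$$\|a_l\|\le1,\qquad\|x^\star\|^2\le s,\qquad F^\star\le1,$$
and it suffices to reach $F\le F^\star+1/2$. The root converts vectors back to the original coordinates before sending them.

**Iteration.** Put $\mu=1/(8\ln 2m)$ and $\tilde F=\mu\ln\sum_le^{\varrho_l/\mu}$. This function is convex and $1$-Lipschitz, and $F\le\tilde F\le F+1/8$. Let $K=\lceil s^{1/4}\rceil$, and let $T$ be the least multiple of $K$ with $T\ge2048s$. A *stage* starts from a point $x^0$ and $z^1=w=0$. For $t=1,\dots,T$ it computes
$$x^t=\frac{(T+t-1)x^{t-1}+z^t}{T+t},\tag{3a}$$
$$g^t=a_l\ \text{ with probability proportional to } e^{\varrho_l(x^t)/\mu},\tag{3b}$$
$$z^{t+1}=\arg\min_z\ \eta\langle g^t,z\rangle+\tfrac12\|z-z^t\|^2+\tfrac K{2T}\|z-w\|^2.\tag{3c}$$
After every $T/K$ iterations, the anchor $w$ becomes the mean of the last $T/K$ values of $z$. Querying at the running average follows [15], and similar anchors appear in [16].

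**Announcing $x^t$.** Let $w^t$ be the anchor used to compute $z^t$, with $w^1=0$. The agents keep a forecast $\bar x^t$ that follows (3a) with $w^t$ in place of $z^t$.

- If $t=1$, or $w^t\ne w^{t-1}$, or $\|x^t-\bar x^t\|>\sqrt K$, the root broadcasts $x^t$ and $w^t$. The forecast is reset to $x^t$.
- Otherwise it broadcasts only $\Pi(x^t-\bar x^t)$. Here $\Pi$ is a normalized random sign matrix with $\rho=\tilde O(K)$ rows, broadcast once.

The agents estimate $\varrho_l(x^t)$ by $\hat\varrho_l=\varrho_l(\bar x^t)+\langle\Pi a_l,\Pi(x^t-\bar x^t)\rangle$.

**Sampling.** As in [17], rejection sampling turns these estimates into exact samples. Let $\hat\varrho=\max_l\hat\varrho_l$. The root fetches a row with weight $\omega_l=\lceil 2m\,e^{(\hat\varrho_l-\hat\varrho)/\mu}\rceil$ and accepts it with probability $2m\,e^{(\varrho_l(x^t)-\hat\varrho)/\mu-1}/\omega_l$. If all estimates are within $\mu$, each trial succeeds with probability at least $e^{-2}/2$, and the accepted row has exactly the law (3b).

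> **Algorithm 1**
> **Initialization:** precondition, broadcast $\Pi$, and set $x=0$, $\Delta=\sqrt s$.
> **Repeat** while $\Delta>1/8$:
> run one stage of (3) with $x^0=x$ and $\eta=8s/(T\Delta)$;
> set $x\leftarrow x^T$ and $\Delta\leftarrow5\Delta/8$.
> **End**

## III. Convergence

Write $\delta^t=\tilde F(x^t)-\tilde F(x^\star)$.

**Lemma 2.** *If $\mathbb E\delta^0\le\Delta$ and $\Delta\ge1/8$, then $\mathbb E\delta^T\le5\Delta/8$ and $\mathbb E\sum_t\|z^t-w^t\|^2\le CsT/K$.*

*Proof.* Convexity and (3a) give
$$(T+t)\delta^t-(T+t-1)\delta^{t-1}\le\langle\nabla\tilde F(x^t),z^t-x^\star\rangle .$$
The optimality condition of (3c), with $\|g^t\|\le1$, gives
$$2\eta\langle g^t,z^t-x^\star\rangle\le\eta^2+\|z^t-x^\star\|^2-\|z^{t+1}-x^\star\|^2+\tfrac KT\big(\|w-x^\star\|^2-\|z^{t+1}-x^\star\|^2-\|z^{t+1}-w\|^2\big).$$
Sum both inequalities over $t$. The anchor terms telescope by Jensen's inequality, and $g^t$ is an unbiased gradient. Therefore
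$$\eta T(2\,\mathbb E\delta^T-\Delta)+\frac K{2T}\,\mathbb E\sum_t\|z^t-w^t\|^2\le s+\frac{\eta^2T}2\le2s .$$
Since $\eta T=8s/\Delta$, the first claim follows. The second follows from $\delta^T\ge-9/8$. ∎

**Theorem 1.** *On every connected undirected graph, problem (2) can be solved with $\tilde O((np^{5/4}+Dp^2)L)$ bits.*

*Proof.* The exact process (3) is independent of $\Pi$. By the Johnson–Lindenstrauss lemma and a union bound, all estimates along it are within $\mu/2$ with high probability. Rounding transmitted numbers to $O(L+\ln(mp))$ bits adds at most $\mu/2$. While the estimates are accurate, the implemented process has the same transitions as the exact one.

By Lemma 2, the output satisfies $\mathbb EF(x)\le F^\star+1/4$. Since $F\ge0$ and $F^\star\le1$, it satisfies $F(x)\le F^\star+1/2$ with probability at least $1/6$. A constant number of repetitions suffices.

The forecast error grows by at most $\|z^t-w^t\|/T$ in iteration $t$. By Lemma 2 and Cauchy–Schwarz, the expected number of full broadcasts in a stage is at most
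$$K+1+\frac{\mathbb E\sum_t\|z^t-w^t\|}{T\sqrt K}\le K+1+\frac{C\sqrt s}{K}=O(K).$$
Each of the $\tilde O(p)$ iterations sends $O(n\rho+Dp)$ further numbers in expectation. Sending $\Pi$ costs $O(n\rho p)$ numbers, and preconditioning costs $\tilde O(np+Dp^2)$. Stopping at a constant multiple of the expected cost gives the worst-case bound. ∎

## IV. Lower Bound

It suffices to study *star protocols*. In each step, a coordinator without input picks an agent, sends it one bit and receives one bit. The reply depends on the agent's input and the history of its own channel. By relaying addressed messages, a coordinator simulates a $b$-bit protocol on any graph in $O(n+b\ln n)$ steps.

Assume $n\ge p\ge C\ln^5n$, and set
$$d=\lfloor p/5\rfloor,\quad \Lambda=d^{C_0},\quad M=n^{C_1},\quad k=\lfloor c_0(d/\ln n)^{1/4}\rfloor,$$
$$\gamma=k^{-1/2},\quad\theta=C_2\sqrt{k\ln n/d},\quad S=\lfloor c_1nkd\rfloor .$$
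The constants are chosen in the order $C_0,C_1,C_2,c_0,c_1,C$. The last choice makes $k/\ln n$ as large as we need. A Gaussian matrix has independent $N(0,1)$ entries. We use standard Gaussian and spherical tail bounds [18] without further comment.

### A. The hard instances

Let $G\in\mathbb R^{d\times3d}$, $E\in\mathbb R^{3d\times d}$ and $W\in\mathbb R^{d\times d}$ be Gaussian, and let $R$ be uniform on $SO(d)$, all independent. Put
$$B=\Lambda GE+\sqrt d\,R+W.\tag{4}$$
Agent 1 receives $(E,B)$. The next $2k$ agents are *helpers*, and the others are *ordinary*. For each ordinary agent, draw $(G_i,R_i,W_i)$ independently from the conditional law of $(G,R,W)$ given $(E,B)$. The agent receives only $G_i$. Every agent except the first also receives a *table* of $M$ independent $N(0,I_d)$ vectors.

Write $x=(y,y',y'')\in\mathbb R^d\times\mathbb R^{3d}\times\mathbb R^d$, padded with unused coordinates, and let $v_0=(1,\dots,1)$. Let $F_0(x)$ be the largest absolute value among the following residuals:

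- for agent 1, the entries of $\Lambda^2(y'-Ey)$, $\Lambda^2(y''-By)$ and $\theta\Lambda^{-2}x$, and $\langle v_0,y\rangle-1$;
- for a helper, $\langle g,y\rangle$ for each $g$ in its table;
- for an ordinary agent, $\langle g,y''-\Lambda G_iy'\rangle/\sqrt d$ for each $g$ in its table.

If $y'=Ey$ and $y''=By$, the last residual is $\langle g,Q_iy\rangle$, where $Q_i=R_i+W_i/\sqrt d$. No single agent knows $Q_i$.

Next we plant a chain. Draw independent $v_1,\dots,v_{k-1}\sim N(0,I_d)$, and put
$$e_j=(v_{j-1}-v_j)/\sqrt2\quad(j<k),\qquad e_k=v_{k-1}.$$
Link $j$ has two helpers of its own and a *holder* $i_j$. The holders are distinct, uniformly random ordinary agents. Using the holder's $R,W,Q$ and fresh $\zeta,\zeta'\sim N(0,I_d)$, define
$$g_j^0=\gamma Re_j+\sqrt{1-\gamma^2}\,\zeta,$$
$$5g_j^\pm=\frac{\gamma W^{\mathsf T}Re_j}{\sqrt d}+\sqrt{1-\gamma^2}\,Q^{\mathsf T}\zeta\pm\big[(25-\gamma^2)I-(1-\gamma^2)Q^{\mathsf T}Q\big]^{1/2}\zeta'.$$
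If $\|Q\|>4$, replace $Q$ by $0$ in the second formula. Otherwise
$$Q^{\mathsf T}g_j^0-\tfrac52(g_j^++g_j^-)=\gamma e_j.\tag{5}$$
In either case, given $(R,W)$ and $e=e_j$, and with $\gamma_1=\gamma/5$,
$$g^0\sim N\big(\gamma Re,(1-\gamma^2)I\big),\qquad g^\pm\sim N\big(\gamma_1W^{\mathsf T}Re/\sqrt d,(1-\gamma_1^2)I\big).\tag{6}$$

Planting link $j$ overwrites a uniformly random entry of the holder's table with $g_j^0$. Likewise, it puts $g_j^+$ and $g_j^-$ in the tables of the two helpers. In *world $j$*, links $1,\dots,j$ are planted.

**Lemma 3.** *With probability $0.99$, all coefficients are at most $\Lambda^4$ in absolute value, and:*

1. *in world $k-1$, $\min F_0\le\theta$;*
2. *in world $k$, $F_0>4\theta$ everywhere.*

*Proof.* With high probability, $\|Q_i\|\le4$, $\|E\|,\|G_i\|\le4\sqrt d$, and all table entries have norm at most $2\sqrt d$. This bounds the coefficients. Also $\langle v_j,v_l\rangle/d=\mathbf 1_{j=l}+O(\sqrt{\ln n/d})$ for all $j,l$.

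1) Take $y=\frac1d\sum_{j<k}v_j$ and $x=(y,Ey,By)$. Then $\|y\|^2\le2k/d$ and $\|x\|_\infty\le\Lambda^2$. The residual $\langle v_0,y\rangle-1$ is centered Gaussian with variance at most $k/d$.

The residuals of the unplanted entries and of the $g_j^\pm$ are conditionally centered Gaussian with variance $O(\|y\|^2)$. By a union bound, all are $O(\sqrt{k\ln(nM)/d})$. For $j<k$ we have $\gamma|\langle e_j,y\rangle|=O(\sqrt{k\ln n/d})$. So (5) bounds the residual of $g_j^0$ as well. Take $C_2$ large.

2) Suppose $F_0(x)\le4\theta$. The rows of agent 1 force the residual of $g_j^0$ to be within $\theta$ of $\langle g_j^0,Q_{i_j}y\rangle$. By (5), $\gamma|\langle e_j,y\rangle|\le25\theta$. Since $v_0=\sqrt2\sum_{j<k}e_j+e_k$,
$$1-4\theta\le\langle v_0,y\rangle\le36k\theta/\gamma\le36C_2c_0^2 .$$
This is false for small $c_0$. ∎

### B. A two-player game

Alice holds $(E,B)$ and Bob holds $G$. In an *online protocol* they first exchange at most $kd$ bits, using public coins. Then an independent query $e\sim N(0,I_d)$ and fresh coins become public, and they exchange at most $d$ more bits. A player's *view* consists of that player's input, all public variables and the transcript. Put $u=e/\|e\|$.

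**Lemma 4.** *Fix a matrix $B_0$, an orthogonal matrix $R$ and $\sigma\in[1/2,1]$. Replace (4) by $B=\Lambda GE+B_0+\sigma W$. If a unit vector $z$ is determined by one player's view in an online protocol, then*
$$\mathbb E\langle z,Wu\rangle^2+\mathbb E\langle z,W^{\mathsf T}Ru\rangle^2\le Ck\ln d .$$

**Lemma 5.** *Under (4), draw $g$ from either law in (6). Let $\mathcal F\subset\mathbb R^d$ be determined by one player's view in an online protocol and have standard Gaussian measure at most $\eta$. Then*
$$\Pr(g\in\mathcal F)\le\frac{C\ln d}{\ln(1/\eta)}+\frac C{\sqrt k}.$$

The proofs are in Appendices A and B.

### C. Links are found one at a time

Fix a deterministic star protocol with $S$ steps. Consider an agent with a table, and fix the rest of its input. For a channel history $h$, let $\beta(h)$ be the probability, over an unplanted table, that the agent gives the replies recorded in $h$. Let $\beta(h;g)$ be the same probability when $g$ is planted.

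The agent can be simulated without a table. It draws each reply from the conditional probabilities given by $\beta(\cdot)$, or by $\beta(\cdot\,;g)$, by thresholding a fresh uniform variable. Call these the *null* and *planted* strategies.

Put $\delta=(4S/M)^{1/4}$ and $\eta=S\delta$. For large $C_1$, $\ln(1/\eta)\ge(C_1/5)\ln n$. Define
$$\mathcal F(h)=\Big\{g:\ \Big|\frac{\beta(h';g)}{\beta(h')}-1\Big|>\delta\text{ for some prefix }h'\text{ of }h\text{ with }\beta(h')\ge4^{-S}\Big\}.$$

**Lemma 6.** *The set $\mathcal F(h)$ has Gaussian measure at most $\eta$. Suppose the agent uses the null strategy and $g$ is independent of its uniform variables. Except with probability $3\eta$, whenever the planted strategy would reply differently, $g$ lies in $\mathcal F(h)$ for the history $h$ that includes this null reply.*

*Proof.* Conditioning on the replies in $h$ gives the table relative entropy $\ln(1/\beta(h))$. The function $\ell_h=\beta(h;\cdot)/\beta(h)$ is the density of a random entry after this conditioning. By superadditivity and convexity, its relative entropy is at most $\ln(1/\beta(h))/M$. If $\beta(h)\ge4^{-S}$, Pinsker's inequality gives $\mathbb E|\ell_h-1|\le\delta^2$. Markov's inequality and a union bound over prefixes prove the first claim.

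With all other randomness fixed, at most $2^S$ final histories are possible. So $\beta(h)<4^{-S}$ occurs with probability at most $2^{-S}\le\eta$. Given that the null strategy extends $h$ to $h^+$, the planted strategy disagrees with probability $(1-\ell_{h^+}(g)/\ell_h(g))_+$. This is at most $2\delta$ if both ratios are within $\delta$ of $1$. Sum over the steps. ∎

Simulate all worlds in this way, with the same matrices, links and uniform variables. The uniform variables are indexed by agent and by position in its channel. Call the results *runs* $0,\dots,k$. Let $\tau_j$ be the first step at which runs $j-1$ and $j$ differ, with $\tau_j=\infty$ if there is none. Put $S'=\lceil4S/k\rceil$.

**Lemma 7.** *For $2\le j\le k$:*

1. $\Pr(\tau_j<\tau_{j-1})\le0.05/k$;
2. $\Pr(\tau_j\le\min\{\tau_{j-1}+S',S\})\le0.05$.

*Proof.* Let Bob play agent $i_j$. Alice plays the coordinator and all other agents, sampling their matrices from $(E,B)$ and public coins. Given the earlier holders, $i_j$ is uniform on at least $n/2$ agents and independent of runs $j-2$ and $j-1$. So Bob is addressed at most $2S/n$ times in expectation in either run. Also, $e_j\sim N(0,I_d)$ is independent of run $j-2$ and of all the matrices.

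1) If $\tau_j<\tau_{j-1}$, one of the three planted strategies of link $j$ disagrees with run $j-2$. By Lemma 6, it suffices to bound the probability that a planted vector lies in the corresponding set $\mathcal F$ of that run. The vector $g_j^0$ is standard Gaussian and independent of its set, so its probability is at most $\eta$.

Given the run and the matrices, $g_j^\pm$ has the law
$$P_W=N(0,\Sigma_W),\qquad \Sigma_W=(1-\gamma_1^2)I+\gamma_1^2W^{\mathsf T}W/d .$$
Its set $\mathcal F$ is determined by Alice's view $Y$ of the whole run. The Gaussian channel (4) gives $I(W;E,B)\le Cd/\Lambda^2\le1$. Given Alice's data, Bob's possible reply strings are prefix-free. Hence $I(W;Y)\le1+2S/n$. By Talagrand's inequality [19], there is a Gaussian $W'$, independent of $Y$, with
$$\mathbb E\|W-W'\|_F^2\le2I(W;Y)\le2+4S/n .$$

Relative entropy dominates squared Hellinger distance. So centered Gaussians $P,P'$ with covariances $\Sigma,\Sigma'\succeq I/2$ satisfy
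$$P(\mathcal F)\le2P'(\mathcal F)+2\,\mathrm{KL}(P\|P')\le2P'(\mathcal F)+4\|\Sigma-\Sigma'\|_F^2.\tag{7}$$
Except with probability $2e^{-d/2}$, we have $\|\Sigma_W-\Sigma_{W'}\|_F\le6\gamma_1^2\|W-W'\|_F/\sqrt d$.

The average of $P_{W'}$ is a mixture of the laws $N(0,(1+\gamma_1^2(\chi_d^2/d-1))I)$. By (7), it gives $\mathcal F$ mass at most $2\eta+8\gamma_1^4$. A second use of (7) yields
$$\Pr(g_j^\pm\in\mathcal F)\le4\eta+C\gamma^4\Big(1+\frac S{nd}\Big)\le4\eta+C\Big(\frac1{k^2}+\frac{c_1}k\Big).$$
This proves 1) for small $c_1$ and large $k$.

2) We build an online protocol with query $e_j$. In the first phase, the players simulate run $j-2$. The query and the fresh coins then supply $v_{j-1}$ and link $j-1$. Alice can compute $\tau_{j-1}$, since she plays all three agents of that link. She tells Bob where to resume and when to stop, using $O(\ln d)$ bits. They continue run $j-1$ through step $\min\{\tau_{j-1}+S',S\}$.

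Bob is addressed at most $2S'/n$ times in expectation in this continuation. By Markov's inequality, the budgets $kd$ and $d$ are exceeded with probability $O(c_1)$. In that case the players stop early.

Otherwise, apart from the exceptions in Lemma 6, the event in 2) puts a planted vector of link $j$ in its set $\mathcal F$. The holder's set is determined by Bob's view, and the helpers' sets by Alice's view. By Lemma 5, the total probability is $O(c_1+\eta+1/C_1+k^{-1/2})\le0.05$. ∎

**Theorem 2.** *Let $n\ge p\ge C\ln^5n$, and consider instances with $m\le n^{C}$ and $L=\lceil C\ln p\rceil$. There is a threshold $\theta_0\ge p^{-C}$ such that, on every graph, each of the following tasks requires at least $c\,np^{5/4}/\ln^{5/4}n$ bits:*

1. *distinguishing $F^\star\le\theta_0$ from $\inf F>3\theta_0$;*
2. *solving (2);*
3. *solving (1) to objective accuracy $\theta_0^2/(2n)$, where $r=0$ and $f_i(x)=\frac12\|(|A_ix-b_i|-\theta_0)_+\|^2$.*

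*Proof.* Suppose $\tau_1\le\dots\le\tau_k\le S$. Then at most $k/4$ gaps exceed $S'$, so at least $k/2$ of the events in Lemma 7(2) occur. Markov's inequality and Lemma 7(1) give $\Pr(\tau_k\le S)\le0.15$. Thus the transcripts in worlds $k-1$ and $k$ are within $0.15$ in total variation. Averaging over random bits extends this to randomized protocols.

Put $F(x)=\Lambda^{-6}F_0(\Lambda^2x)$ and $\theta_1=\theta\Lambda^{-6}$. Each agent clips its coefficients to $[-1,1]$ and rounds them to multiples of $2^{-L}\le\theta_1/(100p)$. On the event of Lemma 3, this changes $F$ by at most $0.06\theta_1$ where $\|x\|_\infty\le5$. Elsewhere the rows of agent 1 keep $F>4\theta_1$. So $F^\star\le1.06\theta_1$ in world $k-1$, and $\inf F\ge3.94\theta_1$ in world $k$.

Take $\theta_0=1.1\theta_1$. A protocol for task 1 distinguishes the two worlds with advantage above $0.3$. It therefore needs more than $S$ steps.

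In world $k-1$, a solution of task 2 or 3 has $F(\hat x)\le2.2\theta_1$, and hence $\|\hat x\|_\infty\le3$. The coordinator can check this by broadcasting a rounded $\hat x$, in $O(npL)\le S/2$ steps. So these tasks need more than $S/2$ steps. The simulation by a star protocol loses a factor $O(\ln n)$. ∎

## V. Communication Analysis

Task 1 is a linear feasibility problem, which gives the last row of Table I. In task 3, each $f_i$ is convex and Lipschitz differentiable. It is the least-squares loss with a dead zone of width $\theta_0$. Adding this dead zone raises the cost from one vector per agent to at least $p^{1/4}$, up to logarithms.

Now take $m=n^{O(1)}$ and $L=O(\ln p)$ as in Theorem 2.

**Example 1 (Complete and dense random graphs).** Here $D\le2$, with high probability in the random case. The complexity of (2) is $\tilde\Theta(np^{5/4})$.

**Example 2 (Square grid).** Here $D=O(\sqrt n)$. The complexity is again $\tilde\Theta(np^{5/4})$ once $n\ge p^{3/2}$.

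**Example 3 (Cycle graph).** Here $D=\lfloor n/2\rfloor$. The term $Dp^2$ dominates, and our bounds do not meet.

## VI. Conclusion

For $n\ge p\ge C\ln^5n$ and $D\le n/p^{3/4}$, Chebyshev regression costs $p^{1/4}$ vectors per agent, up to logarithms. Hence no quantization, routing rule or amount of local computation makes general convex optimization as cheap as least squares.

## Appendix A: Proof of Lemma 4

The idea is to repeat the query phase independently. Good predictions would give a matrix with a large diagonal, and hence many large singular values. A short protocol, however, can detect only low-rank features of $W$. We compare the two using representation theory, in the spirit of spectrum estimation [20].

Let $t\ge4$ be a large absolute integer, chosen below, and put $r=tk$. Constants $C$ in Lemmas 8 and 9 do not depend on $t$. Both $C_0$ and $d$ are large in terms of $t$.

We use the following standard facts [21]. Each partition $\lambda$ of $N$ with at most $r$ parts gives an irreducible polynomial representation $\pi_\lambda$ of the $r\times r$ matrices. It is homogeneous of degree $N$ and unitary on $U(r)$. Its dimension satisfies $d_\lambda\le\min\{r^N,(N+1)^{r(r-1)/2}\}$. With $\chi_\lambda=\operatorname{tr}\pi_\lambda$ and singular values $s_1\ge s_2\ge\cdots$,
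$$(\operatorname{tr}P)^N=\sum_\lambda f_\lambda\chi_\lambda(P),\quad 0\le f_\lambda\le r^N,\qquad\|\pi_\lambda(P)\|=\prod_js_j(P)^{\lambda_j}.\tag{8}$$
Call $\lambda$ *thick* if $\sum_{j>k}\lambda_j>N/t$, and *thin* otherwise. Let $W'$ be a Gaussian matrix independent of everything else.

**Lemma 8.** *Let $12tr^2\le N\le d$, and let $\lambda$ be thick. Fix $U_1,U_2\in\mathbb R^{d\times r}$ with unit columns. Let $\phi\in[-1,1]$ be determined by one player's view in a deterministic protocol with at most $(t+1)kd$ bits. Then*
$$\big|\mathbb E\,\phi\,\chi_\lambda\big(U_1^{\mathsf T}(W+iW')U_2\big)\big|\le d^{CN}\Lambda^{-N/(4t)}.$$

*Proof.* Rescaling $B$ lets us assume $\sigma=1$, at the price of increasing $\Lambda$. Rotate so that the columns of $U_1$ and $U_2$ are supported on the first $r$ coordinates. The character is then $\chi(W_{11}+iW'_{11})$, where $W_{11}$ is the top-left $r\times r$ block. By (8), the polynomial $\chi$ satisfies
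$$|\chi(\Theta)|\le r^{2N}\prod_js_j(\Theta)^{\lambda_j}.\tag{9}$$

Choose a $d$-dimensional subspace of $\mathbb R^{3d}$ orthogonal to the last $d-r$ rows of $G$ and the last $d-r$ columns of $E$. Let $G'\in\mathbb R^{r\times d}$ and $E'\in\mathbb R^{d\times r}$ be the components of the first $r$ rows and columns in this subspace. Condition on all other components of $G$, $E$ and $W$. Then $G',E',W_{11}$ are independent Gaussian matrices. Bob's input is determined by $G'$, and Alice's by $E'$ and $H=\Lambda G'E'+W_{11}$.

Put $\psi(w)=\mathbb E\chi(w+iW'_{11})$, and let $\varphi$ be the Gaussian density on $\mathbb R^{r\times r}$. We must bound
$$\mathbb E\,\phi\,\psi(W_{11})=\int\mathbb E_{G',E'}\big[\phi\cdot(\psi\varphi)(H-\Lambda G'E')\big]\,dH.\tag{10}$$
Rodrigues' formula for Hermite polynomials gives
$$(\psi\varphi)(w)=(2\pi)^{-r^2}\int\chi(i\Theta)\,e^{-\|\Theta\|_F^2/2-i\langle\Theta,w\rangle}\,d\Theta .$$

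For fixed $H$, the function $\phi$ is a sum of at most $2^{(t+1)kd}$ products $a(E')b(G')$ with $|a|,|b|\le1$. If $E''$ is an independent copy of $E'$, Cauchy–Schwarz gives
$$\big|\mathbb E\,ab\,e^{i\Lambda\langle\Theta,G'E'\rangle}\big|^2\le\mathbb E\,e^{-\Lambda^2\|\Theta(E'-E'')^{\mathsf T}\|_F^2/2}=\prod_j\big(1+2\Lambda^2s_j(\Theta)^2\big)^{-d/2}.$$
There are two cases.

- If $s_{k+1}(\Theta)\ge\Lambda^{-1/2}$, then $|\mathbb E\,\phi\,e^{i\Lambda\langle\Theta,G'E'\rangle}|\le2^{(t+1)kd}\Lambda^{-kd/4}\le\Lambda^{-N/(2t)}$.
- Otherwise, (9) and thickness give $|\chi(\Theta)|\le r^{2N}(1+\|\Theta\|)^N\Lambda^{-N/(2t)}$.

Integrating over $\Theta$ bounds the integrand of (10) by $d^{CN}\Lambda^{-N/(2t)}$. The region where all $|H_{ab}|\le\Lambda^2$ has volume at most $\Lambda^{3r^2}\le\Lambda^{N/(4t)}$. By Markov's inequality for the $2N$-th moment, its complement has probability at most $(d^C/\Lambda)^{2N}$. Since $\mathbb E\psi(W_{11})^2\le d^{CN}$, the complement contributes at most $d^{CN}\Lambda^{-N}$. ∎

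Let $\tilde W$ be either $W$ or $W^{\mathsf T}R$. Run the first phase once. Then run the query phase $r$ times from that state, with independent queries and coins. This uses at most $(t+1)kd$ bits. It produces pairs $(u_j,z_j)$ that are i.i.d. given the inputs and the first-phase coins. Put
$$U=[u_1\cdots u_r],\qquad Z=[z_1\cdots z_r],\qquad X=Z^{\mathsf T}\tilde WU,\qquad X'=Z^{\mathsf T}W'U.$$
Write $\|\cdot\|_q$ for the $L^q$ norm, and let $\alpha(q)=\big\|\sum_{j\le k}|X_{jj}|\big\|_q$.

For conditionally i.i.d. variables $Y_1,\dots,Y_h\ge0$, the AM–GM and Jensen inequalities give
$$\|Y_1+\dots+Y_h\|_{hq}\ge h\Big(\mathbb E\prod_jY_j^q\Big)^{1/(hq)}\ge h\|Y_1\|_q.\tag{11}$$
Put $q_0=2\lceil tk^2\log_2(d+1)\rceil$.

**Lemma 9.** *For even $q$ with $q_0\le q\le d/t$, we have $\alpha(q)\le(C/t)\,\alpha(tq)+C\sqrt{kq}$.*

*Proof.* Let $N=tq\le d$. The $L^N$ norms of $\|U\|$ and $\|\tilde W\|/\sqrt d$ are at most $C$. For $P\in\mathbb C^{r\times r}$, define
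$$\Phi(P)=\mathbb E\big(\operatorname{tr}P(X+iX')\big)^N=\sum_\lambda\operatorname{tr}\big(\pi_\lambda(P)M_\lambda\big),\qquad M_\lambda=f_\lambda\,\mathbb E\,\pi_\lambda(X+iX').$$
Let $\Sigma$ be any diagonal sign matrix.

*Step 1: a lower bound on $\Phi(\Sigma)$.* Given everything except $W'$, the variable $\operatorname{tr}\Sigma X'$ is centered Gaussian with variance $\nu^2\le r\|U\|^2$. Averaging over it gives $\nu^N\mathrm{He}_N(a/\nu)$, where $a=\operatorname{tr}\Sigma X$. The zeros of the Hermite polynomial $\mathrm{He}_N$ lie in $[-2\sqrt N,2\sqrt N]$, and $N$ is even. So this average is at least $(a/2)^N-2(6\nu\sqrt N)^N$. Therefore
$$\|\operatorname{tr}\Sigma X\|_N\le2|\Phi(\Sigma)|^{1/N}+C\sqrt{rN}.\tag{12}$$

*Step 2: thick terms are negligible.* Restrict the homogeneous polynomials of degree $N$ to $d\times r$ matrices with unit columns. This space has dimension at most $(dr)^N$. Choose interpolation nodes that maximize the Vandermonde determinant. By Cramer's rule, the Lagrange coefficients are bounded by $1$.

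Condition on all public variables, and interpolate the character $\chi_\lambda(\Sigma(X+iX'))$ in its argument $Z\Sigma$. Each coefficient is determined by one player's view, so Lemma 8 applies to each node. For $\tilde W=W^{\mathsf T}R$, use also $\chi_\lambda(P^{\mathsf T})=\chi_\lambda(P)$ and the rotation invariance of $W'$. The thick terms of $\Phi(\Sigma)$ thus total at most $d^{CN}\Lambda^{-N/(4t)}\le1$ in absolute value.

*Step 3: thin terms are controlled by matrices of small trace norm.* Let $P_0$ be diagonal, with $k$ entries equal to $1$ followed by entries $1/t$. For independent Haar unitaries $V,V'$, Schur orthogonality gives
$$\mathbb E|\Phi(VP_0V')|^2=\sum_\lambda\|\pi_\lambda(P_0)\|_F^2\,\|M_\lambda\|_F^2/d_\lambda^2 .$$
For thin $\lambda$, (8) gives $\|\pi_\lambda(P_0)\|_F\ge t^{-N/t}\ge2^{-N}$. Put $\Phi^*=\sup_{V,V'}|\Phi(VP_0V')|$. Then
$$|\operatorname{tr}(\pi_\lambda(\Sigma)M_\lambda)|\le d_\lambda^{1/2}\|M_\lambda\|_F\le d_\lambda^{3/2}2^N\Phi^* .$$
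Since $\sum_\lambda d_\lambda^{3/2}\le(N+1)^{r^2}\le2^N$, we obtain
$$|\Phi(\Sigma)|\le1+4^N\Phi^*.\tag{13}$$

*Step 4: an upper bound on $\Phi^*$.* Fix $P=VP_0V'$. Then $\|P\|\le1$ and $\sum_j|P_{jj}|\le2k$. The vector $(|P_{jj}|/2)_j$ is dominated by a convex combination of indicators of $k$-element sets. By exchangeability, the diagonal part of $\operatorname{tr}PX$ has $L^N$ norm at most $2\alpha(N)$.

For a uniformly random subset $J$ of the repetitions, the off-diagonal part equals
$$4\,\mathbb E_J\sum_{l\notin J}\langle h_l,u_l\rangle,\qquad h_l=\sum_{j\in J}P_{lj}\tilde W^{\mathsf T}z_j .$$
Here $\sum_l\|h_l\|^2\le r\|\tilde W\|^2$. The vectors $u_l$ with $l\notin J$ are independent, uniform on the sphere, and independent of the $h_l$. By subgaussianity, this part has $L^N$ norm at most $C\sqrt{rN}$. The same bound holds for $\operatorname{tr}PX'$, whose conditional variance is at most $r\|U\|^2$. Hence
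$$(\Phi^*)^{1/N}\le2\alpha(N)+C\sqrt{rN}.\tag{14}$$

Finally, $\sum_j|X_{jj}|=\max_\Sigma\operatorname{tr}\Sigma X$, and there are $2^r\le2^N$ sign matrices. Apply (11) to $t$ groups of $k$ repetitions, and then use (12)–(14):
$$t\,\alpha(q)\le\Big\|\sum_{j\le r}|X_{jj}|\Big\|_N\le C\alpha(tq)+C\sqrt{rN}.$$
Since $\sqrt{rN}=t\sqrt{kq}$, the lemma follows. ∎

*Proof of Lemma 4.* Choose $t$ so that $C/t\le t^{-0.9}$ in Lemma 9. Iterate that lemma from $q_0$ until $q>d/t$, and there use $\alpha(q)\le Ck\sqrt d$. With constants now depending on $t$,
$$\alpha(q_0)\le C\sqrt{kq_0}+Ck\sqrt d\,(q_0/d)^{0.9}.$$
The ratio of the second term to the first is of order $\sqrt k\,(q_0/d)^{0.4}$. It is bounded because $k\le d^{1/4}$. By (11),
$$k\|X_{11}\|_2\le\alpha(2k)\le\alpha(q_0)\le C\sqrt{kq_0}.$$
Thus $\mathbb EX_{11}^2\le Cq_0/k\le Ck\ln d$. ∎

## Appendix B: Proof of Lemma 5

We use three standard facts [19]:

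- Relative entropy with respect to the standard Gaussian is at most half the relative Fisher information.
- For the uniform measure on the unit sphere of $\mathbb R^d$, the same holds with the factor $1/(2(d-1))$.
- If $\xi$ is standard Gaussian and $\zeta$ is a standard Gaussian independent of $(\xi,Y)$, then $I(\gamma\xi+\sqrt{1-\gamma^2}\zeta;Y)\le\gamma^2I(\xi;Y)$.

Let $Y$ be the view, and put $w=Ru$. In each case we modify $g$ by $O(\gamma)$ in total variation, jointly with $Y$. The modified vector will be standard Gaussian and satisfy $I(g;Y)\le C\gamma^2k\ln d=C\ln d$. The lemma then follows from the data-processing bound
$$\Pr(g\in\mathcal F)\le\frac{I(g;Y)+\ln2}{\ln(1/\eta)}.$$

*The vector $g^0$.* Replace $\|e\|$ in its mean by an independent copy. This moves the mean by $O(\gamma)$ in expectation, so it costs $O(\gamma)$ in total variation. By the third fact, it suffices to show that $I(w;Y)\le Ck\ln d$.

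The view depends on $(R,W)$ only through $\sqrt dR+W$. Differentiate the Gaussian density of $W$. For skew-symmetric $\Omega$, the log posterior density of $R$ then has derivative $\sqrt d\,\mathbb E[\langle\Omega R,W\rangle\mid R,Y]$ in the direction $\Omega R$.

Let $f_Y$ be the posterior density of $w$. Take $\Omega=zw^{\mathsf T}-wz^{\mathsf T}$ for a unit vector $z\perp w$, and average over $R$ given $(w,Y)$. This gives
$$\langle\nabla\ln f_Y(w),z\rangle=\sqrt d\;\mathbb E\big[\langle z,Wu\rangle-\langle R^{\mathsf T}z,W^{\mathsf T}Ru\rangle\ \big|\ w,Y\big].$$
Choose $z$ in the direction of the gradient. For fixed $R$, both $z$ and $R^{\mathsf T}z$ are determined by the view. Lemma 4, with $B_0=\sqrt dR$, bounds the expected Fisher information by $Cdk\ln d$. The second fact gives $I(w;Y)\le Ck\ln d$.

*The vectors $g^\pm$.* Replace $\|e\|$ by $\sqrt d$, again at cost $O(\gamma)$. Let $\sigma=\sqrt{1-\gamma_1^2}$. With a fresh Gaussian $W''$, put
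$$W_1=\gamma_1W+\sigma W'',\qquad W_2=\sigma W-\gamma_1W''.$$
These are independent Gaussian matrices, and $W=\gamma_1W_1+\sigma W_2$. We may realize $g$ as $W_1^{\mathsf T}w$.

Differentiating as before, the relative score of $g$ given $(Y,R)$ is
$$(\gamma_1/\sigma)\,\mathbb E[W_2^{\mathsf T}Ru\mid g,Y,R].$$
For fixed $(R,W_1)$, its direction is determined by the view. Apply Lemma 4 to $W_2$, with $B_0=\sqrt dR+\gamma_1W_1$. The first fact gives $I(g;Y)\le I(g;Y,R)\le C\gamma^2k\ln d$. ∎

## References

[1] X. Mao, K. Yuan, Y. Hu, Y. Gu, A. H. Sayed, and W. Yin, "Walkman: A communication-efficient random-walk algorithm for decentralized optimization," arXiv:1804.06568.

[2] H. Hendrikx, "A principled framework for the design and analysis of token algorithms," arXiv:2205.15015.

[3] M. Even, "Stochastic gradient descent under Markovian sampling schemes," *ICML*, 2023.

[4] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

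[5] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[6] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

[7] J. H. Korhonen and D. Alistarh, "Towards tight communication lower bounds for distributed optimisation," *NeurIPS*, 2021.

[8] S. Vempala, R. Wang, and D. P. Woodruff, "The communication complexity of optimization," *SODA*, 2020.

[9] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," *STOC*, 2024, arXiv:2403.19146.

[10] A. Jambulapati, Y. P. Liu, and A. Sidford, "Improved iteration complexities for overconstrained $p$-norm regression," *STOC*, 2022.

[11] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, 1993.

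[12] J. M. Phillips, E. Verbin, and Q. Zhang, "Lower bounds for number-in-hand multiparty communication complexity, made easy," *SODA*, 2012.

[13] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, 1995.

[14] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," *ITCS*, 2015.

[15] A. Cutkosky, "Anytime online-to-batch, optimism and acceleration," *ICML*, 2019.

[16] A. Alacaoglu and Y. Malitsky, "Stochastic variance reduction for variational inequality methods," *COLT*, 2022.

[17] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions," *SODA*, 2024.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

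[20] M. Keyl and R. F. Werner, "Estimating the spectrum of a density operator," *Phys. Rev. A*, 2001.

[21] R. Goodman and N. R. Wallach, *Symmetry, Representations, and Invariants*. Springer, 2009.
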